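\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Randomness Is (Provably) Worth One Dimension\\ Against Adversarial Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common argument for maximum entropy reinforcement learning is that a stochastic policy copes better than a deterministic one with unexpected obstacles. We determine how much better, in the classical model of an agent that must reach a goal at distance $n$ in $\R^d$ among unknown, adversarially placed, axis-parallel boxes. The best deterministic policy walks $\Theta(n^{(d-1)/d})$ times as far as the shortest path. We prove that, for every $d\ge3$, the best stochastic policy walks $\Theta(n^{(d-2)/(d-1)})$ times as far. Randomness therefore removes exactly one dimension from the problem. In three dimensions it improves the ratio $n^{2/3}$ of Blum, Raghavan and Schieber to $\sqrt n$, and no further. The bounds match up to constant factors, whether the goal is a hyperplane or a point. We also show that robustness requires entropy: every policy with the optimal ratio has $\Omega(\log n)$ bits of state entropy.
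\end{abstract}

\section{Introduction}

An agent that leaves its training environment may find its usual route blocked. Maximum entropy (MaxEnt) RL \citep{haarnoja} is often recommended for this situation, because a policy that spreads over many routes is hard to block. \citet{eysenbach} open their study of MaxEnt RL with such an experiment, in which a barrier added at test time stops a deterministic policy far more often than a stochastic one. Their theorem, however, does not cover barriers. Its robust set is defined by integrating the ratio of nominal to perturbed transition probabilities, and this ratio is infinite once an obstacle makes a transition impossible. The theorem also does not compare its guarantee with the best that a policy could achieve. This leaves a basic question: \emph{how much robustness to obstacles can randomness provide?}

Online navigation gives this question a precise form \citep{py,brs}. An adversary who knows the policy places any number of boxes between the agent and a goal at distance $n$. The agent discovers boxes by touching them, and we divide the length of its path by that of the shortest path. For deterministic policies in three dimensions, the optimal ratio has been known since the 1990s to be $\Theta(n^{2/3})$. To our knowledge, no better bound has been published for stochastic policies in three dimensions, and no tight bound in any dimension.

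The difficulty is that the adversary can fill space with boxes and leave one good corridor, which bends at times of its choosing. It can surround this corridor with false ones that lead the agent away and then end. Since the good corridor is expensive in some stretches and cheap in others, the agent cannot tell from its rate of progress whether it is doing well.

Our main contribution is to show that the optimal ratio of stochastic policies is
\[
\Theta\big(n^{(d-2)/(d-1)}\big)\qquad\text{in every dimension } d\ge 3 .
\]
This equals the optimal deterministic ratio in dimension $d-1$. The policy samples routes uniformly and compares them in knockout tournaments. Its analysis rests on one observation: a route can eliminate the good corridor only by getting at least as far, so the corridor is likely to lose only when a smaller tournament would already make progress. We also prove a converse to the usual argument for MaxEnt RL, namely that a policy with low entropy cannot be robust. Our policy has memory and is not the Markov policy that MaxEnt RL learns. Our lower bounds apply to all policies, including that one.

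\section{Related Work}

Entropy regularization is dual to robustness against perturbed rewards \citep{eysenbach,husain,brekelmans}, and regularizers that depend on the value function capture some perturbations of the dynamics \citep{derman}. \citet{ashlag} find empirically that state entropy helps against obstacles. They prove a lower bound on the return in terms of ratios of state distributions. These works bound the performance of a particular method. We characterize the best performance of any method, in a specific model with hard obstacles.

That model is due to \citet{py}, who proved a deterministic lower bound of $\Omega(\sqrt n)$ in the plane. \citet{brs} matched this bound and obtained $\Theta(n^{2/3})$ in three dimensions. We use their ideas of sweeping a window and of reducing a point goal to a wall problem and a room problem (see also \citealp{bareli}). Theorem~\ref{thm:entropy} extends the adversary of these papers to stochastic policies. The closest work on randomization is by \citet{berman}, who achieved $O(n^{4/9}\log n)$ in the plane. \citet{bubeck} use an entropic regularizer for layered graph traversal. There the agent sees the whole next layer, whereas our agent must walk to everything that it observes.

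Our tournaments resemble successive halving \citep{karnin}, and mixing tournaments of different sizes is the idea behind Hyperband \citep{li}. What we add is an inequality between the success probabilities of the different sizes (Eq.~\ref{eq:key}), which needs no assumption on the competitors, and a recursion in which constant factors do not accumulate.

\section{Preliminaries}

Fix $d\ge3$ and let $q=d-1$. We write points of $\R^d$ as $(x,y)$, with \emph{depth} $x\in\R$ and \emph{lateral position} $y\in\R^q$. Lateral distances $|y-y'|$ use the $\ell_\infty$ norm, and path lengths are Euclidean. Constants in asymptotic notation depend only on $d$.

A \emph{scene} $\Sigma$ is a family of disjoint, open, axis-parallel boxes whose sides all have length at least $1$. A point is \emph{free} if it lies in no box. Boundaries of boxes are free, so the agent can slip between boxes that touch. The agent is a point that starts at the origin, which is free, and moves through free points. It knows its position and senses the faces and edges that it is touching. Our lower bounds hold even if touching a box reveals the whole box. The goal is the \emph{wall} $\{x=n\}$, for a positive integer $n$. Corollary~\ref{cor:point} treats point goals.

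A policy $\pi$ may depend on the history and on private random bits. Let $L(\pi,\Sigma)$ be the length that it walks before reaching the goal, taken to be infinite if it never arrives. Let $\OPT(\Sigma)$ be the length of the shortest free path to the goal. The robust objective is the \emph{competitive ratio}
\[
\mathcal R(\pi)=\sup_\Sigma \frac{\E[L(\pi,\Sigma)]}{\OPT(\Sigma)} .
\]
As usual in robust RL, the adversary knows the policy but not the outcomes of its random choices.

For an integer $0\le i<n$, let $y_i$ be the agent's lateral position when it first reaches depth $i$. The \emph{state entropy} $\mathcal H(\pi)$ is the supremum, over scenes and over $i$, of the Shannon entropy of $y_i$ in bits. It is infinite if some $y_i$ is not discrete. A mixture of $M$ deterministic policies has $\mathcal H(\pi)\le\log_2M$.

\section{Stochastic Policies and Robust Navigation}

We begin with a simple result that limits the robustness of policies with low entropy. We then state the main result and describe the policy that attains it. All proofs are in Appendix~\ref{app}.

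\subsection{Robustness Requires Entropy}

\begin{theorem}\label{thm:entropy}
Every policy with $\mathcal H(\pi)\le H$ satisfies
\[
\mathcal R(\pi)=\Omega\bigg(\frac{n^{(d-1)/d}}{2^{H/d}\,(H+1)}\bigg).
\]
For $H=0$ this is tight: a deterministic policy achieves $\mathcal R(\pi)=O(n^{(d-1)/d})$.
\end{theorem}

If the entropy is low, the adversary can guess where the agent will arrive at each depth and put a few boxes there. The scene stays sparse, so some straight line avoids almost all the boxes. The case $H=0$, $d=3$ recovers the bound of \citet{brs}.

\subsection{Robustness to Adversarial Obstacles}

Our main result identifies the best ratio when entropy is unrestricted.

\begin{theorem}\label{thm:main}
For every $d\ge3$,
\[
\inf_\pi\mathcal R(\pi)=\Theta\big(n^{(d-2)/(d-1)}\big).
\]
In particular, the optimal competitive ratio in three dimensions is $\Theta(\sqrt n)$.
\end{theorem}

The policy repeats the following step. It draws a number $k\in\{1,\dots,D\}$, with small values more likely, and holds a tournament with $k$ rounds. The entrants are lateral positions drawn uniformly from a window. In each round, the agent tries every surviving entrant by moving there, advancing as far as it can on a fixed budget, and walking back. Entrants that get deeper survive and receive a larger budget. The agent finally follows the winner's path. Trials in the first round use a deterministic sweep, and later trials use the policy itself at a smaller scale.

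Say that a tournament with $k$ rounds \emph{succeeds} if it gets as deep as a round-$k$ trial near the shortest path is designed to get, and let $s_k$ be the probability of this event. The agent cannot observe success, because it does not know the shortest path. Nevertheless, in every scene,
\begin{equation}\label{eq:key}
s_1+s_2+\dots+s_D\ge\tfrac13 .
\end{equation}
The reason is that an entrant near the shortest path meets a successful rival in round $k$ with probability at most $s_k$. If all these probabilities are small, such an entrant is likely to win the largest tournament.

The same rates hold when the agent must reach a given point.

\begin{corollary}\label{cor:point}
Let the goal be a known free point at distance $n$, and take the worst case over goals and scenes. For every $d\ge3$, the optimal competitive ratio is $\Theta(n^{(d-2)/(d-1)})$ for stochastic policies and $\Theta(n^{(d-1)/d})$ for deterministic policies.
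\end{corollary}

How much entropy does the optimal ratio take? Combining Theorems~\ref{thm:entropy} and~\ref{thm:main}, a policy within a constant factor of optimal must have
\[
\mathcal H(\pi)\ge\frac{\log_2n}{d-1}-O(\log\log n).
\]
For large $n$, the scenes that force this have integer corners and $\OPT\le n^3$. On such scenes, the order $\log n$ is also enough.

\begin{lemma}\label{lem:bits}
There is a policy that uses $O(\log n)$ random bits in total and has competitive ratio $O(n^{(d-2)/(d-1)})$ over all scenes with integer corners and $\OPT\le n^3$.
\end{lemma}

\subsection{Worked Examples}

Two informal examples in $d=3$ explain the exponents. The proofs do not rely on them. In both, the scene has $n$ layers of staggered square tiles of side $w\ge n$, so that crossing a layer costs about $w$ on average.

\paragraph{A straight corridor.}
The adversary removes the tiles along one line, hidden in a window of $K\times K$ tiles. The shortest path has length about $Kw$. The agent can search for the corridor at cost $K^2w$, or ignore it at cost $nw$. The ratio is $\min(K,n/K)$, which equals $\sqrt n$ for $K=\sqrt n$. This is the lower bound in Theorem~\ref{thm:main}.

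\paragraph{A corridor that bends.}
Now the corridor shifts by one tile at $K$ different depths. The shortest path still has length about $Kw$. An agent that searches the window afresh after each shift pays $K^3w$. The ratio becomes $\min(K^2,n/K)$, which equals $n^{2/3}$ for $K=n^{1/3}$. Against a deterministic policy, the adversary can force this cost by shifting the corridor just as the agent arrives. Theorem~\ref{thm:main} says that, against the best stochastic policy, no arrangement of bends and false corridors is worse than the hardest straight corridor by more than a constant factor.

\subsection{Limitations of Analysis}

Our policy needs memory and the ability to retrace its steps. The results therefore measure the value of randomness and do not certify any existing MaxEnt RL algorithm. The obstacles must be static and axis-parallel, and the constants are large and depend on $d$. The recursion uses $q\ge2$, so Theorem~\ref{thm:main} makes no claim about the plane. Finally, Lemma~\ref{lem:bits} is not constructive, and we do not know whether Theorem~\ref{thm:entropy} is tight for intermediate values of $H$.

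\section{Discussion}

Against adversarial boxes in three or more dimensions, randomness improves the best possible guarantee by a factor of $\Theta(n^{1/(d(d-1))})$, and low-entropy policies cannot obtain this gain. This supports the intuition behind MaxEnt RL and also marks its limit, since the ratio remains polynomial in $n$. Our optimal policy couples uniform sampling with selection among rollouts from a common state. The proof of Eq.~\ref{eq:key} uses only the ranking of these rollouts and no geometry. It may therefore apply to other robust RL problems in which an agent can compare outcomes but does not know how good an outcome it should expect.

\appendix
\section{Proofs}\label{app}

\subsection{Useful Lemmas}

Our upper bounds for the wall use two properties of a scene besides disjointness: every box has depth extent at least $1$, and every bounded set meets finitely many boxes. Both properties survive a rescaling of the lateral coordinates, so we allow rescaled scenes below.

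\paragraph{Staircases and transfers.}
Let $u$ and $v$ be signed directions along two different axes. The agent can walk indefinitely using only these directions. It moves along $u$, and when a face blocks it, it moves along $v$ to the edge of that face and resumes. We call this path a \emph{staircase}.

Taking $v$ to be the depth direction and correcting one lateral coordinate at a time, the agent can \emph{transfer} from lateral position $y$ to any lateral position $y'$. A transfer never decreases depth and stays laterally in the bounding box of $y$ and $y'$. Its length is at most $q|y-y'|$ plus the depth gained.

\paragraph{Milestones.}
We measure progress against a \emph{reference path}, which is any free path of finite length from the origin. At each of its points, add the lateral length traveled so far to the greatest depth reached so far. This sum is continuous and nondecreasing. For an integer $j\ge0$, \emph{milestone} $j$ is the first point where the sum equals $j$, or the end of the path if there is no such point. Let $Y_j$ be the lateral position there, and let $X_j$ be the greatest depth reached up to there. For all integers $j,g\ge0$:
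\begin{itemize}
\item[(M1)] $X_j\le X_{j+g}\le X_j+g$.
\item[(M2)] Between milestones $j$ and $j+g$, the path stays within lateral distance $g$ of $Y_j$.
\end{itemize}
The agent never knows the milestones.

\begin{definition}
Let $G$ be a positive integer and let $r\ge G$. An \emph{$(r,G)$-routine of length $c$} is a possibly randomized procedure with the following properties, in every scene and from every free starting point $(x,z)$.
\begin{enumerate}
\item It always walks at most $c$, stays within lateral distance $8r$ of $z$, and stops at a depth $x'\ge x$.
\item For every reference path and every $j$ with $x\ge X_j$ and $|z-Y_j|\le r$, it satisfies $\Pr[x'\ge X_{j+G}]\ge\frac12$.
\end{enumerate}
Each call to a routine uses fresh random bits and ignores earlier observations.
\end{definition}

\begin{lemma}[Sweeping]\label{lem:sweep}
For $1\le h\le r$, there is a deterministic $(r,G)$-routine of length $O\big(hG+(h+G)(r/h)^q\big)$.
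\end{lemma}

\begin{proof}
The \emph{centers} are the points of $z+h\Z^q$ within distance $3r$ of $z$. There are $O((r/h)^q)$ of them, and we order them so that consecutive centers are adjacent in the grid. The \emph{cell} of a center is the closed lateral cube of radius $2h$ around it.

To \emph{visit} a cell, the agent transfers to its center and moves forward. When a box blocks it, the agent walks on the front face in each of the $2q$ lateral directions, as far as the boundary of the cell, looking for an edge. This costs $O(h)$. If it finds an edge, it follows the side of the box to the far end and continues forward. Otherwise the cross-section of the box contains the cell, and the visit ends.

The routine makes $\lceil G/\lfloor h\rfloor\rceil$ passes through all cells, in alternating directions. It halts early as soon as it has gained depth $G$ in total. Each box passed gains depth at least $1$, so passing boxes costs $O(hG)$ overall. Each visit costs a further $O(h)$, and the first transfer costs $O(r)$. This gives the stated length. The agent stays within lateral distance $5r$ of $z$.

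If the routine halts early, property 2 follows from (M1). Otherwise, it suffices to show that a pass starting at depth at least $X_i$, with $j\le i<j+G$, ends at depth at least $X_{i+\lfloor h\rfloor}$. By (M2) we have $|Y_i-z|\le2r$, so some center lies within $h$ of $Y_i$. Its cell contains the lateral positions of the reference path between milestones $i$ and $i+\lfloor h\rfloor$. The visit to this cell ends at a front face, at some depth $\xi\ge X_i$, that covers the cell. This piece of the reference path starts at depth at most $\xi$ and cannot exceed $\xi$ without entering the box. Hence $X_{i+\lfloor h\rfloor}\le\xi$.
\end{proof}

\begin{lemma}[From routines to policies]\label{lem:double}
Suppose there is a $(2n,2n)$-routine of length $\lambda n$. Then a wall at any distance $a\le n$ can be reached with expected length $O(\lambda\max(n,\OPT))$. The point of arrival is at expected distance $O(\max(n,\OPT))$ from the start. The policy is deterministic if the routine is.
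\end{lemma}

\begin{proof}
Proceed in phases $W=n,2n,4n,\dots$. In phase $W$, multiply lateral coordinates by $n/W$ and run the routine twice from the origin, walking back after each run. Stop on touching the wall. In the original units, the phase costs at most $4\lambda W$ and stays within lateral distance $16W$ of the origin.

If $W>\OPT$, take a reference path of length at most $W$ that ends when it first meets the wall. After rescaling, its lateral length is at most $n$, so $X_0=0$, $Y_0=0$ and $X_{2n}=a$. The phase therefore fails with probability at most $1/4$. Since $W$ only doubles, its final value has expectation $O(\max(n,\OPT))$. Both claims follow.
\end{proof}

The lower bounds use a family of tilings. Let $w=2n(q+1)$. For $t=0,\dots,q$, let $\mathcal T_t$ be the set of open cubes of side $w$ with corners in $w\Z^q+2nt(1,\dots,1)$.

\begin{lemma}\label{lem:tile}
For every $y\in\R^q$, there is a $t$ such that $y$ lies in a cube of $\mathcal T_t$ at distance at least $n$ from its boundary.
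\end{lemma}

\begin{proof}
Each coordinate of $y$ is at distance less than $n$ from at most one multiple of $2n$, so it rules out at most one value of $t$. There are $q$ coordinates and $q+1$ values.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}

For the upper bound, apply Lemma~\ref{lem:sweep} with $r=G=2n$ and $h=(2n)^{q/(q+1)}$, and then Lemma~\ref{lem:double}.

For the lower bound, we may assume that $\pi$ reaches the wall almost surely in every scene. We build scenes $\emptyset=\Sigma_0\subseteq\dots\subseteq\Sigma_n$, where $\Sigma_i$ lies in the slab $0<x<i$.

Consider the law $p$ of $y_i$ in $\Sigma_i$, and let $A=\{y:p(y)\ge2^{-H-1}\}$. Then $|A|\le2^{H+1}$. Markov's inequality for $-\log_2p(y_i)$ gives $p(A)\ge1/(H+1)$. By Lemma~\ref{lem:tile}, there is a $t$ such that, with probability at least $1/(d(H+1))$, the point $y_i$ is in $A$ and at distance at least $n$ from the boundary of its cube in $\mathcal T_t$. Form $\Sigma_{i+1}$ by adding the box $(i,i+1)\times Q$ for each $Q\in\mathcal T_t$ that meets $A$.

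The agent cannot touch these boxes or later ones before reaching depth $i$, so $y_i$ has the same law in $\Sigma_n$. On the event above, the agent walks at least $n$ between its first arrivals at depths $i$ and $i+1$. Therefore
\[
\E[L(\pi,\Sigma_n)]\ge\frac{n^2}{d(H+1)} .
\]

To bound $\OPT$, let $K=(n2^H)^{1/d}$ and draw $y$ uniformly from $[0,Kw]^q$. On average, the line $\R\times\{y\}$ meets at most $n2^{H+1}/K^q=2K$ boxes. Fix a $y$ for which it meets at most this many. Every hyperplane of integer depth is free. We can thus walk to $(0,y)$ and follow the line, paying at most $w$ extra to go around each box. Hence $\OPT=O(Kn)$, and dividing gives the claim.

Following the line through the origin instead shows that $\OPT(\Sigma_i)\le n+nw$ for all $i$. All corners are integers. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Step 1 combines small routines into a large one by means of tournaments. Step 2 applies this construction recursively, and Step 3 proves the lower bound.

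\paragraph{Step 1: Tournaments.}

\begin{lemma}\label{lem:tour}
Let $G$ be a positive integer and let $r\ge G$. For $k=1,\dots,D$, suppose we have an $(r_k,G_k)$-routine of length $a_k$, with $r_1\le r_k\le r/2$ and $G_k\le G$. Let $e_1,\dots,e_D$ be positive integers with $\sum_k2^{-e_k}\le\frac12$. Let $1=N_0\le N_1\le\dots\le N_D$ be powers of two with $N_D\ge(7r/r_1)^q$. Define
\[
b_k=e_k(a_k+12qr),\qquad c_k=3N_k\sum_{l=1}^k\frac{b_l}{N_{l-1}} .
\]
Then there is an $(r,G)$-routine of length $12G\sum_{k=1}^Dc_k/G_k$.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $z$ be the initial lateral position, and let $Z$ be the set of points of $z+r_1\Z^q$ within distance $3r$ of $z$. Then $|Z|\le(7r/r_1)^q\le N_D$.

A \emph{round-$l$ rollout} for $z'\in Z$ starts at the agent's current point, transfers to $z'$, and runs the $(r_l,G_l)$-routine. If the transfer alone gains depth $r$, the rollout ends at that moment. A rollout that starts within lateral distance $8r$ of $z$ stays within that distance, because $3r+8r_l\le8r$. Its length is at most $a_l+12qr$. A \emph{round-$l$ trial} consists of $e_l$ independent rollouts, and the agent walks back after each one. Its \emph{score} is the greatest final depth among them.

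A \emph{tournament of order $k$} has $N_k$ entrants, each labeled with an independent uniform point of $Z$. For each $l\le k$, split the entrants into consecutive blocks of size $N_l$, which we call $l$-blocks. Every entrant wins its own $0$-block. In round $l=1,\dots,k$, the winner of each $(l-1)$-block receives a round-$l$ trial for its label. The highest score in each $l$-block wins that block, with ties going to the lowest index. All trials start from the same point. At the end, the agent follows the best rollout of round $k$ and stays at its endpoint. Round $l$ has $N_k/N_{l-1}$ trials, so the agent walks at most $c_k$.

Let $\Gamma=\sum_k1/G_k$. The routine repeatedly draws an order $k$ with probability $1/(\Gamma G_k)$, charges itself $c_k$, and holds a tournament of order $k$. It stops just before its total charge would exceed $12G\sum_kc_k/G_k$. Property 1 of a routine holds by construction.

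\emph{One tournament.} Fix a reference path and an index $j$ as in property 2. Suppose the agent is at a fixed point of depth at least $X_i$, where $j\le i<j+G$. Say that a round-$l$ trial \emph{succeeds} if its score is at least $X_{i+G_l}$. A tournament of order $k$ succeeds if one of its round-$k$ trials does. Let $s_k$ be the probability of this, and let $s=\sum_ks_k$. We prove Eq.~\ref{eq:key}, that is, $s\ge1/3$.

By (M2) we have $|Y_i-z|\le2r$, so some $z^*\in Z$ satisfies $|z^*-Y_i|\le r_1$. A round-$l$ rollout for $z^*$ ends at depth at least $X_{i+G_l}$ with probability at least $1/2$. This follows from (M1) if the transfer is cut short, and from property 2 of the $(r_l,G_l)$-routine otherwise. So a round-$l$ trial for $z^*$ fails with probability at most $2^{-e_l}$.

Consider a tournament of order $D$, and imagine that the trials of every entrant for every round are drawn in advance. Fix an entrant $m$. Its \emph{round-$l$ rivals} are the winners of the $(l-1)$-blocks that lie in the $l$-block of $m$ and do not contain $m$. Define two events:
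\begin{align*}
A_m&=\{m\text{ has label }z^*\text{, and all }D\text{ of its trials succeed}\},\\
B_m&=\{\text{for every }l\text{, no round-}l\text{ rival of }m\text{ succeeds in its round-}l\text{ trial}\}.
\end{align*}
A union bound gives $\Pr[A_m]\ge1/(2|Z|)$. The $l$-block of $m$ is distributed as a tournament of order $l$, which succeeds whenever a round-$l$ rival of $m$ does. Hence $\Pr[B_m]\ge1-s$. The event $B_m$ depends only on the labels and trials of other entrants, so it is independent of $A_m$.

On $A_m\cap B_m$, entrant $m$ scores strictly higher than each of its rivals. It therefore wins the tournament, and the tournament succeeds. In particular, these events are disjoint for different $m$. If $s\le1$, we obtain
\[
s\;\ge\;s_D\;\ge\;\sum_{m=1}^{N_D}\Pr[A_m]\Pr[B_m]\;\ge\;\frac{N_D}{2|Z|}(1-s)\;\ge\;\frac{1-s}2 .
\]
Thus $s\ge1/3$ in all cases.

\emph{Many tournaments.} Let the routine run without its stopping rule. For the analysis, keep a counter $i$ that starts at $j$ and increases by $G_k$ whenever a tournament of order $k$ succeeds. The agent's depth between tournaments is always at least $X_i$. Let $\tau$ be the number of tournaments until $i\ge j+G$.

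Given the past, each of these tournaments increases $i$ in expectation by
\[
\sum_k\frac{1}{\Gamma G_k}\,s_kG_k\ge\frac1{3\Gamma}.
\]
The total increase is at most $2G$, so optional stopping gives $\E[\tau]\le6\Gamma G$. Each order is drawn independently of the past, with expected charge $\Gamma^{-1}\sum_kc_k/G_k$. By Wald's identity, the first $\tau$ tournaments have expected total charge at most $6G\sum_kc_k/G_k$. By Markov's inequality, the routine completes all of them with probability at least $1/2$. It then stops at depth at least $X_{j+G}$.
\end{proof}

\paragraph{Step 2: A recursion that preserves its constant.}

Lemma~\ref{lem:tour} loses a constant factor. We compensate by calling only routines whose cost per milestone is smaller than our target by a large factor $S$.

\begin{lemma}\label{lem:rec}
There is a constant $S\ge2$, depending only on $q$, such that for every positive integer $G$ and every $r\ge G$ there is an $(r,G)$-routine of length $S^{q+4}\,rG^{1-1/q}$.
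\end{lemma}

\begin{proof}
We use induction on $G$. In this proof, the constants in $O(\cdot)$ do not depend on $S$, which we choose at the end. Let $h=rG^{-1/q}$, so that the target length is $S^{q+4}hG$. Since $r\ge G$ and $q\ge2$,
\begin{equation}\label{eq:h}
1\le G^{1/q}\le G^{1-1/q}\le h\le r,\qquad(r/h)^q=G,\qquad G\le r=hG^{1/q}\le h^2 .
\end{equation}
If $G\le S^2h$, then Lemma~\ref{lem:sweep} gives length $O(hG+G^2)=O(S^2hG)$, which suffices for large $S$. This case includes $G=1$. From now on assume $G>S^2h$. By Eq.~\ref{eq:h}, this implies $h>S^2$.

\emph{Scales.} Define
\[
G_1=\lfloor h/S\rfloor,\qquad G_k=2^{k-1}G_1,\qquad r_1=G_1^{1+1/q},\qquad r_k=\max(r_1,G_k).
\]
Note that $h/(2S)\le G_1\le h/S$. Let $D$ be the largest index with $G_D\le G/S^2$. It exists because $G_1\le h<G/S^2$, and its maximality gives $G/G_1<S^22^D$. We have $r_1\le(h/S)G^{1/q}=r/S$ and $G_k\le r/S^2$, so $r_k\le r/2$.

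Let $m_k=\min(k-1,D-k)$ and $\theta=2^{-1/(4q)}$. Each nonnegative integer occurs at most twice among the $m_k$, so $\sum_k\theta^{m_k}=O(1)$. For the same reason, $e_k=m_k+3$ satisfies $\sum_k2^{-e_k}\le1/2$.

For $k\ge1$, let $N_k$ be the least power of two that is at least
\[
14^q\,S^{q+2}\,2^k\,\theta^{m_k}.
\]
This expression exceeds $1$ and increases with $k$, because $|m_{k+1}-m_k|\le1$ and $2\theta>1$. Since $m_D=0$,
\[
\Big(\frac{7r}{r_1}\Big)^q=\frac{7^qh^qG}{G_1^{q+1}}\le(14S)^q\frac G{G_1}\le14^qS^{q+2}2^D\le N_D .
\]
So the numerical hypotheses of Lemma~\ref{lem:tour} hold.

\emph{The first round.} We take the $(r_1,G_1)$-routine from Lemma~\ref{lem:sweep}, with grid spacing $G_1$. Because $(r_1/G_1)^q=G_1$, its length is $a_1=O(G_1^2)$. Both $G_1^2$ and $r$ are at most $h^2\le2ShG_1$. Therefore
\begin{equation}\label{eq:b1}
b_1=O(ShG_1).
\end{equation}

\emph{Later rounds.} For $k\ge2$ we take the $(r_k,G_k)$-routine from the induction hypothesis, which applies since $G_k<G$. Its length satisfies
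\[
a_k/G_k=S^{q+4}\max\big(r_1G_k^{-1/q},\,G_k^{1-1/q}\big).
\]
Using $1-1/q\ge1/2\ge1/q$ and Eq.~\ref{eq:h}, we bound the two terms by
\begin{align*}
r_1G_k^{-1/q}&=G_12^{-(k-1)/q}\le\frac hS\,2^{-(k-1)/q},\\
G_k^{1-1/q}&\le\Big(\frac{G}{S^2\,2^{D-k}}\Big)^{1-1/q}\le\frac hS\,2^{-(D-k)/q}.
\end{align*}
Hence $a_k\le S^{q+3}hG_k2^{-m_k/q}$. Also $r\le2ShG_1\le2ShG_k2^{-m_k}$. Since $(m+3)2^{-m/q}=O(\theta^{2m})$, we get
\begin{equation}\label{eq:bk}
b_k=O\big(S^{q+3}hG_k\,\theta^{2m_k}\big).
\end{equation}

\emph{Total length.} For $l\ge2$, Eq.~\ref{eq:bk} and $m_{l-1}\le m_l+1$ give $b_l/N_{l-1}=O(ShG_1\theta^{m_l})$. Together with Eq.~\ref{eq:b1}, this yields $\sum_{l=1}^Db_l/N_{l-1}=O(ShG_1)$. Consequently
\[
c_k=O(N_k\,ShG_1)=O\big(S^{q+3}hG_k\,\theta^{m_k}\big).
\]
Lemma~\ref{lem:tour} now provides an $(r,G)$-routine of length
\[
12G\sum_k\frac{c_k}{G_k}=O\Big(S^{q+3}hG\sum_k\theta^{m_k}\Big)=O(S^{q+3}hG).
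\]
The hidden constant depends only on $q$. For $S$ large enough, this length is at most $S^{q+4}hG$, which completes the induction.
\end{proof}

Taking $r=G=2n$ and applying Lemma~\ref{lem:double} gives a policy with $\mathcal R(\pi)=O(n^{1-1/q})$.

\paragraph{Step 3: No policy does better.}

Assume $n\ge d$. Let $\Sigma$ consist of the boxes $(i,i+1)\times Q$ for all $0\le i<n$ and all $Q\in\mathcal T_{i\bmod d}$. A path crosses each layer on the boundary of a cube. Any $d$ consecutive layers use all $d$ tilings. Applying Lemma~\ref{lem:tile} to the lateral position at the first arrival at depth $i$, we see that a path travels at least $n$ between its first arrivals at depths $i$ and $i+d\le n$. So every path to the wall has length at least $\ell=n\lfloor n/d\rfloor$.

Let $K=\lceil(2n)^{1/q}\rceil$. For $y\in3w\{1,\dots,K\}^q$, obtain $\Sigma_y$ from $\Sigma$ by deleting the boxes that meet the line $\R\times\{y\}$. Then $\OPT(\Sigma_y)=O(Kw)=O(n^{1+1/q})$. The deleted boxes lie in the closed tube of lateral radius $w$ around this line. Different tubes are at distance at least $w$ from each other.

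Fix the random bits of a policy, and consider its path in $\Sigma$ up to length $\ell$. This part meets at most $\ell/w+1\le n$ of the $K^q\ge2n$ tubes. If it misses the tube of $y$, the agent makes the same observations and the same moves in $\Sigma_y$, so $L(\pi,\Sigma_y)\ge\ell$. This holds for at least half of all $y$. Averaging over the random bits, some $y$ has $\E[L(\pi,\Sigma_y)]\ge\ell/2=\Omega(n^2)$. Hence $\mathcal R(\pi)=\Omega(n^{1-1/q})$.

\paragraph{Summary.}
The two bounds match, and $1-1/q=(d-2)/(d-1)$. \qed

\subsection{Proof of Corollary~\ref{cor:point}}

For the lower bounds, place the goal at $(n,0)$ in the scenes above. The agent must still reach depth $n$. The hyperplane $x=n$ is free, so our bounds on $\OPT$ grow only by a constant factor.

For the upper bounds we follow the plan of \citet{brs}, and give the details for general $d$. Translate the goal to the origin.

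\paragraph{Step 1: Reaching two axes.}
From any free point $p$, the agent can reach a coordinate axis at cost at most $\|p\|_1$, without increasing the absolute value of any coordinate. As long as two coordinates are nonzero, it follows a staircase that moves both toward zero, until one of them vanishes.

The agent first reaches a point $P$ on an axis in this way, at distance $a\le n$ from the goal. It then runs the wall policy from $P$, toward the hyperplane through the goal that is orthogonal to this axis. The shortest path for that task has length $O(\OPT)$. Within the hyperplane, it reaches a point $Q$ on a second axis, at some distance $b$ from the goal. Let $B=\max(n,b)$. By Lemma~\ref{lem:double}, $\E[B]=O(\OPT)$, and the expected cost so far is within the claimed bound.

The agent now works in the plane of the two axes, oriented so that $P=(a,0)$ and $Q=(0,b)$. Boxes meet this plane in disjoint open rectangles of width at least $1$. We show that the agent can finish at cost $O(\sqrt n\,B)$, plus a constant number of walks along its known path between $P$ and $Q$. This suffices because $(d-2)/(d-1)\ge1/2$.

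\paragraph{Step 2: Joining the axes.}
Call a free path \emph{monotone} if it moves only left and up. Follow a left/up staircase from $P$ until it reaches the left or top side of $[0,a]\times[0,b]$. Follow a right/down staircase from $Q$ until it reaches the bottom or right side.

If the first staircase reaches the left side, or the second reaches the bottom, that staircase joins the two axes. Otherwise one joins the bottom to the top and the other joins the left to the right, so they meet, and we splice them. In each case, after possibly decreasing $a$ or $b$, the agent knows a monotone path $F$ from $(a,0)$ to $(0,b)$.

\paragraph{Step 3: Walking under a monotone path.}
Suppose a monotone path joins $(a',v)$ to $(u,b')$. The agent can walk left from $(a',v)$ toward $(u,v)$, going over the top of each blocking rectangle that does not contain $(u,v)$. There are at most $a'-u$ such rectangles. Every blocking rectangle has its top at height at most $b'$, since the monotone path passes above it. So at cost
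\begin{equation}\label{eq:room}
O\big((a'-u)(1+b'-v)\big)
\end{equation}
the agent reaches either $(u,v)$ or the right side of a rectangle containing $(u,v)$.

\paragraph{Step 4: Shrinking the enclosed region.}
If $a\le\sqrt n$ or $b\le B/\sqrt n$, apply Step 3 to $F$. The origin is free, so the agent reaches it at cost $O(\sqrt n\,B)$.

Otherwise let $u=a-\sqrt n$ and $v=b-B/\sqrt n$. We claim that the agent can reach a point of $[0,u]\times[0,v]$ at cost $O(B)$. This is clear if $F$ meets that set. If it does not, then $F$ contains a monotone path from some $(a',v)$ to some $(u,b')$, with $a'\le a$ and $b'\le b$. By Eq.~\ref{eq:room}, applying Step 3 to this path costs $O(B)$. Suppose that it ends at a rectangle containing $(u,v)$. This rectangle does not contain the origin, so its left side or its bottom has a nonnegative coordinate. In the first case, the agent goes over the top and down the left side to height $v$. In the second, it goes down the right side and along the bottom to abscissa $u$. Either walk costs $O(B)$, which proves the claim.

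From the point reached, a left/down staircase leads to an axis. This gives either a new $P$ with $a$ smaller by at least $\sqrt n$, or a new $Q$ with $b$ smaller by at least $B/\sqrt n$. The agent knows a path of length $O(B)$ between the current $P$ and $Q$, so repeating Step 2 costs $O(B)$. There are at most $2\sqrt n$ such iterations, for a total cost of $O(\sqrt n\,B)$. \qed

\subsection{How Much Entropy Is Enough?}

We prove Lemma~\ref{lem:bits} with the sampling argument of \citet{newman}. Modify the policy of Theorem~\ref{thm:main} as follows. If it has walked $n^4$ without finishing, it walks back and runs the deterministic policy of Theorem~\ref{thm:entropy}. On scenes with $\OPT\le n^3$, this multiplies the length of each run by $O(1)$ and bounds it by $Cn^4$ for a constant $C$.

The behavior of this policy depends only on the part of the scene inside a cube of integer radius $O(n^4)$. With integer corners, there are at most $\exp(n^{O(1)})$ possibilities for that part.

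Fix the random bits in $M$ independent ways, which gives $M$ deterministic policies. For a fixed scene, Hoeffding's inequality shows that their average length exceeds its expectation by more than $n$ with probability at most $\exp(-2M/(C^2n^6))$. For a suitable power of two $M=n^{O(1)}$, a union bound gives a choice for which this happens in no scene of the class. Since $n\le\OPT$, the uniform mixture of these $M$ policies has the claimed ratio. It uses $\log_2M=O(\log n)$ random bits. \qed

\end{document}
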